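\documentclass[aps,pre,10pt,onecolumn]{revtex4-1}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\pf}{\noindent\emph{Proof.} }
\newcommand{\eop}{\hfill$\square$\medskip}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Stationary Bursts and Their Circle-Map Timing in the Weakly Driven Cortical Branching Model with a Long Refractory Period}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Can a phase transition survive in a neural network that is constantly driven? We answer this for the cortical branching model on a quenched random directed network of fixed in-degree, with no mean-field approximation. Suppose that the transmission probabilities satisfy $\sum_jP_j^2<1<\kappa=\sum_jP_j$, that the drive $p$ is weak, and that the refractory period $\tau$ lies between suitable multiples of $\log(1/p)$ and $1/p$. We prove that the stationary state of a large network is then a train of macroscopic bursts, with a dynamical susceptibility proportional to the number of nodes. For $\kappa<1$ and $p\tau<(1-\kappa)^2$ the susceptibility per node vanishes. A true transition therefore occurs at fixed positive drive, arbitrarily close to $\kappa=1$. When $p\tau\log(1/p)$ is also small, we find the shape of the bursts and an explicit circle map for their times, up to errors that vanish in the limit.
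\end{abstract}

\maketitle

\section{Introduction}

Cortical tissue produces cascades of activity with nearly scale-free statistics, which has been read as evidence that it operates at a critical point \cite{BP}. A living network is never isolated, however. Williams-Garc\'ia, Moore, Beggs and Ortiz \cite{WMBO} used the cortical branching model (CBM) to argue that external drive replaces the critical point at branching parameter $\kappa=1$ by a Widom line of finite susceptibility, and this quasi-criticality hypothesis has since been compared with recordings \cite{Fosque}. At long refractory periods and large $\kappa$ they also found a quasiperiodic phase, which they related to epileptic synchronization. Their evidence for it was a mean-field map and simulations of 128 nodes. It was left undecided whether a large sparse network with fixed connections has such a phase.

The cycle of outbreak, refractoriness and regrowth is familiar from delay equations for epidemics \cite{Hethcote,Taylor} and from simulated excitable media \cite{Kuperman,Girvan,RC,Marenduzzo}, and oscillations have been established for all-to-all coupling \cite{Cormier}. The passage to sparse networks is delicate. Rozenblit and Copelli \cite{RC} found that quenched correlations shrink the oscillating phase, and that oscillating and steady states can coexist. Rigorous work on sparse graphs describes bounded time intervals \cite{LRW} or shows that activity survives for an exponentially long time \cite{Friedrich,Lam}. To our knowledge, it does not identify the stationary state of a driven excitable network.

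Here we identify that state for the CBM at weak drive and long refractory period, for every in-degree $k\ge2$, provided that $\sum_jP_j^2<1<\kappa$. The network fires in bursts of a definite size, and no asynchronous state carries any weight in the thermodynamic limit. Since $\kappa$ may be arbitrarily close to 1, the susceptibility in this regime has no finite maximum near $\kappa=1$. Bursting also occurs at parameters where the mean-field fixed point is stable.

We then compute the timing of the bursts. In the limit of weak drive it is governed by a circle homeomorphism, whose rotation number can be given any value by tuning the drive. This gives the quasiperiodic phase a precise asymptotic meaning in the stochastic model.

\section{The Cortical Branching Model}

Each of $N$ nodes $v$ has $k$ inputs $u_1(v),\dots,u_k(v)$, drawn independently and uniformly and then kept fixed. The edge $u_j(v)\to v$ has type $j$ and weight $P_j\in(0,1)$. We put
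\[
\kappa=\sum_jP_j,\qquad \lambda=\sum_jP_j^2 .
\]
In Ref.~\cite{WMBO}, $P_j$ is proportional to $e^{-Bj}$. Forbidding loops would change none of our results, since it conditions on an event of probability bounded away from zero. We do not condition on strong connectivity, which is exponentially rare at fixed $k$.

The state of a node is $z_v\in\{0,\dots,\tau\}$. The node is \emph{rested} when $z_v=0$ and \emph{fires} when $z_v=1$. A nonzero state advances by one modulo $\tau+1$ at every step. A node that is rested at time $t$ fires at $t+1$ if it is \emph{stimulated}. This happens spontaneously with probability $p\in(0,1)$, and through each input $u_j(v)$ that fires at $t$ with probability $P_j$, all by independent coins. This is the drive used in the mean-field equations of Ref.~\cite{WMBO}. The all-rested state can be reached from every state, so the stationary law is unique.

A node fires at most once in $\tau+1$ consecutive steps. The transmission coins consulted in such a window, completed by independent coins, therefore form a \emph{percolation sample}, in which each edge of type $j$ is independently open with probability $P_j$. We assign to each non-spontaneous firing one input that caused it. Following these inputs backward gives the \emph{causal chain} of the firing.

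We write $|S|=\#S/N$ for the density of a set of nodes, and norms $\|\cdot\|_d$ refer to the uniform probability on nodes. The set firing at time $t$ is $A_t$, and the set of non-rested nodes is $D_t$. Paths are directed unless we say otherwise. The weight $P_\pi$ of a path is the product of its edge weights, and $(Pg)(v)=\sum_jP_jg(u_j(v))$. Constants $C$ depend only on the $P_j$ unless indicated.

We use four facts about the network.

\textbf{(F1)} For fixed $r$, only $o(N)$ nodes lie on undirected cycles of length at most $r$, counting loops and parallel edges. All but $o(N)$ nodes are \emph{tree-like} to depth $r$: the paths of length at most $r$ that end there have distinct starting points.

\textbf{(F2)} The paths leaving a uniform node converge to the tree in which each node has an independent Poisson(1) number of outgoing edges of each type. Averages of bounded-depth functions that grow polynomially in the number of paths converge to their tree expectations. Hence the nodes within $r$ steps downstream of a set of density $x$ have density at most $C_r\sqrt x$. Moreover, suppose that membership of $v$ in a random set depends only on the coins received within $r$ steps upstream of $v$. By the bounded-differences inequality, the density of that set deviates from its mean by more than $\alpha$ with probability at most $2e^{-c(r,\alpha)N}$.

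\textbf{(F3)} For every $\alpha>0$ there is $\eta>0$ such that every set of $n\le\eta N$ nodes spans at most $(1+\alpha)n$ edges. Indeed, the expected number of exceptions of size $n$ is at most $[e2^k(n/N)^\alpha]^n$.

\textbf{(F4)} Take positive weights $w_1,\dots,w_k$ with sum $w$ and $k\ge2$. Let $Z_r$ be $w^{-r}$ times the total weight of the paths of length $r$ from the root of the Poisson tree. Then $\sup_r\mathbb EZ_r^d<\infty$ for every integer $d$. Indeed, the $d$th cumulant of $Z_{r+1}$ is $\sum_j(w_j/w)^d\,\mathbb EZ_r^d$, and $\sum_j(w_j/w)^d<1$ for $d\ge2$, so induction on $d$ applies. In particular, $\varphi_r=\kappa^{-r}(P^{\sf T})^r1$ satisfies $\|\varphi_r\|_4\le C$ for each $r$ and large $N$.

By a diagonal choice over countably many parameters, we fix sets $\mathcal G_N$ of networks, with probability tending to one, on which these facts and Lemmas~\ref{closed} and \ref{homog} below hold uniformly as $N\to\infty$. The network always belongs to $\mathcal G_N$, and probabilities refer to the coins unless we say otherwise.

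\section{Burst Characterization}

The density of active nodes is $\rho(t)=|A_t|$, and the dynamical susceptibility is $\chi_N=N\operatorname{Var}\rho(t)$ in the stationary state. Let
\[
f(x)=1-\prod_j(1-P_jx),\qquad f_j(x)=\prod_{i\ne j}(1-P_ix).
\]
For $\kappa>1$ the function $f$ is strictly concave and has a unique fixed point $\theta\in(0,1)$, with $f'(\theta)=\sum_jP_jf_j(\theta)<1$.

\begin{theorem}\label{main}
Assume $\lambda<1<\kappa$. There is $C_*$ such that for every $\eps>0$ there are $W,p_0,h,c>0$ with the following property. Fix $p\le p_0$, a refractory period with $C_*\log(1/p)\le\tau\le h/p$, and a horizon $H$. With probability tending to one as $N\to\infty$, the stationary process has times $\sigma_0<\dots<\sigma_n$, with $\sigma_0\le0$ and $\sigma_n>H$, such that for all $i<n$
\[
\Big|\sum_{\sigma_i\le t<\sigma_i+W}\rho(t)-\theta\Big|\le\eps,\qquad
\sum_{\sigma_i+W\le t<\sigma_{i+1}}\rho(t)\le\eps,\qquad
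0\le\sigma_{i+1}-\sigma_i-\tau\le C_*\log(1/p).
\]
Furthermore, $\liminf_N\chi_N/N\ge c/\tau$.
\end{theorem}

For equal weights the hypothesis reads $1<\kappa<\sqrt k$. It also holds for the weights in the synchronized simulation of Ref.~\cite{WMBO} ($k=3$, $B=0.5$, $\kappa=1.60$), although our thresholds on $p$ and $\tau$ are not explicit.

The shape of a burst is given by the Poincar\'e function $\Psi(x)=\lim_nf^{\circ n}(x\kappa^{-n})$. It increases strictly from $0$ to $\theta$, and it satisfies $\Psi(\kappa x)=f(\Psi(x))$ and $\Psi(x)=x+O(x^2)$. For real $b$ put $\psi_t=\Psi(\kappa^{t-b})$, and take the solution, bounded as $t\to-\infty$, of
\begin{align}
\alpha_{t+1}&=\psi_{t+1}+\sum_jP_j\Big\{\big[1-(1-P_j)f_j(\psi_t)\big]\alpha_t+\big[1-f_j(\psi_t)\big]\beta_t\Big\},\nonumber\\
\beta_{t+1}&=1-\theta+\sum_jP_jf_j(\theta)\big[(1-P_j)\alpha_t+\beta_t\big].\label{rec}
\end{align}
Define
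\begin{equation}\label{map}
\Gamma(b)=\lim_{t\to\infty}\kappa^{b-t}(\alpha_t+\beta_t),\qquad
\Lambda(b)=b+\tau+1+\log_\kappa\frac{\kappa-1}{\kappa\,p\,\Gamma(b)} .
\end{equation}

\begin{theorem}\label{circle}
Assume $\lambda<1<\kappa$. Then $\Lambda$ is continuous and strictly increasing, and $\Lambda(b+1)=\Lambda(b)+1$. For every $\eps>0$ the constants in Theorem~\ref{main} can be chosen so that the following also holds whenever $p\tau\log(1/p)\le h$. With probability tending to one there are real numbers $b_i$ such that, for all $i<n$,
\[
\Big|\sum_{t'=\sigma_i}^{t}\rho(t')-\Psi(\kappa^{t-b_i})\Big|\le\eps\quad(\sigma_i\le t<\sigma_{i+1}),
\qquad |b_{i+1}-\Lambda(b_i)|\le\eps .
\]
\end{theorem}

\begin{theorem}\label{sub}
If $\kappa<1$ and $p\tau<(1-\kappa)^2$, then $\chi_N/N\to0$.
\end{theorem}

We assume $\lambda<1<\kappa$ until Section~\ref{diagram}.

\section{Propagation on a Quenched Network}

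The stationary state is reached only after very long times, during which the network may visit atypical configurations. We therefore need estimates that hold for every small set of nodes.

\subsection{Percolation from a Small Set}

In a percolation sample, call a set $F$ \emph{$x$-closed} if two conditions hold. All of $F$ is reached by open paths inside $F$ from a subset of density at most $x$. The nodes outside $F$ that receive an open edge from $F$ have density at most $x$. The next proof adapts the exploration argument of Karp \cite{Karp}.

\begin{lemma}\label{closed}
For every $\eps>0$ there is $C_0$ such that for each small $x$ the following holds with probability at least $1-e^{-cN}$, where $c=c(x,\eps)>0$. Every $x$-closed set satisfies $|F|\le C_0x\log(1/x)$ or $\big||F|-\theta\big|\le\eps$.
\end{lemma}

\pf We first average over the network as well. The set $F$ is determined by its seed set and its outer boundary, for which there are at most $\exp[3x\log(1/x)N]$ choices. Fix one. Process the nodes of $F$ one at a time in order of discovery, revealing the open edges that leave each, and then continue through the remaining nodes.

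By symmetry, the number $H_m$ of nodes that receive an open edge from the first $m$ processed nodes is binomial with parameters $N$ and $f(m/N)$. At $m=\#F$ we have $|H_m-m|\le xN$. If $y=m/N$ violates both conclusions, then $|f(y)-y|\ge c_\eps y\ge2x$. By the Chernoff bound this has probability at most $2e^{-c'_\eps yN}$. For large $C_0$ the sum over $m$ and over all choices is exponentially small. Markov's inequality turns this into a statement about a fixed typical network. \eop

\begin{lemma}\label{homog}
For every $\eps>0$ there is $x>0$ with the following property. Let $A$ and $O$ be disjoint sets of density at most $x$. Let $q_t(v)$ be the probability that $v$ is reached from $A$ by an open path of length at most $t$ that avoids $O$, and let $\bar q_t=\|q_t\|_1$. For each fixed $t$ and large $N$,
\[
\|q_t-\bar q_t\|_2\le\eps,\qquad|\bar q_{t+1}-f(\bar q_t)|\le\eps .
\]
\end{lemma}

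\pf Fix $A$ and $O$ and average over the network. Let $S_t$ and $S_t'$ be the reached sets in two independent samples. An edge is \emph{hit by time $t$} if it is open in the first sample and leaves $S_t$, or is open in the second and leaves $S'_t$. At step $t$ reveal the source and both coins of each newly hit edge.

The unrevealed edges remain independent. Hence the numbers of nodes with no hit incoming edge evolve as $\#\{v:U_v\le\pi_t\}$, where the $U_v$ are independent uniform variables and
\[
\pi_t=\prod_j\Big[(1-P_j|S_t|)(1-P_j|S'_t|)+P_j^2c_t\Big],\qquad c_t=|S_t\cap S'_t|-|S_t||S'_t| .
\]
By the Dvoretzky--Kiefer--Wolfowitz inequality, their density is within $\eps'$ of $\pi_t$ for all $t$, except with probability $2e^{-2\eps'^2N}$. The same argument applies to each sample alone, with $1-f(|S_t|)$ in place of $\pi_t$. For small $x\le\eps'$ these bounds survive a union over $A$ and $O$, and Markov's inequality again fixes the network.

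We obtain $|S_{t+1}|=f(|S_t|)+O(\eps')$. The density outside $S_{t+1}\cup S'_{t+1}$ is $(1-|S_{t+1}|)(1-|S'_{t+1}|)+c_{t+1}$. Since all factors of $\pi_t$ lie in $[0,1]$, comparison gives $|c_{t+1}|\le\lambda|c_t|+C\eps'$, and so $|c_t|\le C\eps'$ for all $t$. Finally, $\mathbb Ec_t=\|q_t-\bar q_t\|_2^2$, and $|S_t|$ is concentrated by (F2). \eop

\subsection{Small Sets Cannot Sustain Activity}

We rank the nodes of a sparse graph by the known device of removing leaves and long bare paths \cite{NOW}. An undirected self-avoiding path is \emph{ascending} if ranks do not decrease along it.

\begin{lemma}\label{order}
Suppose that a graph has no cycle of length at most $2\ell+2$, and that every set of $n$ vertices spans at most $[1+1/(6\ell+3)]n$ edges. Then it has a ranking with two properties. Every self-avoiding path of length at most $\ell$ consists of an ascending path followed by the reverse of one. At most $r+1$ ascending paths of length $r\le\ell$ start at any vertex.
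\end{lemma}

\pf Every nonempty induced subgraph has a vertex of degree at most one, or a path of $L=2\ell+1$ vertices of degree two. Suppose otherwise, and let the subgraph have $n$ vertices and $n+m$ edges. No component is a cycle, and suppressing the vertices of degree two leaves at most $3m$ edges. Thus $n+m\le3mL$ with $m>0$, contrary to the hypothesis.

Remove such vertices or paths successively, as \emph{blocks}, and rank each vertex by its removal time. A self-avoiding path can descend into a block and then ascend out of it only by crossing all $L$ vertices. This gives the first property. From a vertex of a block there are at most two directions that do not descend, and at most one of them leaves the block within $\ell$ steps. Induction on $r$ gives the second. \eop

Fix weights $0<Q_j\le P_j$ with $q=\sum_jQ_j<1$. For a set $Y$, let $M_Y$ be the operator that acts like $P$ at nodes of $Y$ and uses the weights $Q_j$ at all other nodes. Splitting paths at their highest point, as we do next, follows the idea of Haagerup's inequality \cite{Haagerup}.

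\begin{lemma}\label{paths}
There are $\eta>0$, $C$ and $\gamma<1$ such that, for each $K$ and large $N$, we have $\|M_Y^K1\|_2\le C\gamma^K$ for all $Y$ with $|Y|\le\eta$.
\end{lemma}

\pf Fix $\ell$, to be chosen below. Paths through a node on an undirected cycle of length at most $2\ell+2$ contribute $o(1)$ by (F1) and (F2), and we discard them. For small $\eta$, the remaining paths of length $\ell$ that meet $Y$ cover a set of small density. By (F3), Lemma~\ref{order} applies to it. All other paths of length $\ell$ have weight $Q_\pi$.

Let $g\ge0$. By the Cauchy--Schwarz inequality, the square of the contribution of these other paths to $M_Y^\ell g(v)$ is at most $q^\ell\sum_\pi Q_\pi g(w)^2$, where $\pi$ runs from $w$ to $v$.

A path that meets $Y$ splits into an ascending part $\pi'$ from $w$ to some $u$, and a descending part $\pi''$ of length $r$ from $u$ to $v$. Given $v$, there are at most $(\ell+1)^2$ choices of $\pi''$. The squared weights of all paths of length $\ell-r$ into $u$ sum to $\lambda^{\ell-r}$. Two applications of Cauchy--Schwarz therefore bound the square of this contribution by
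\[
(\ell+1)^2\sum_{\pi''}P_{\pi''}^2\,\lambda^{\ell-r}\sum_{\pi'}g(w)^2 .
\]
Multiply by $m(v)\ge0$ and sum over $v$. Given $w$ and $r$, there are at most $\ell+1$ choices of $\pi'$. Hence
\[
\sum_vm(v)\,[M_Y^\ell g(v)]^2\le\sum_w\mathcal Tm(w)\,g(w)^2,
\]
where
\[
\mathcal Tm(w)=2q^\ell\sum_{\pi}Q_\pi\,m(\mathrm{end}\,\pi)+2(\ell+1)^3\sum_{r=0}^\ell\lambda^{\ell-r}\max_u\sum_{\pi''}P_{\pi''}^2\,m(\mathrm{end}\,\pi'').
\]
Here $\pi$ ranges over all paths of length $\ell$ from $w$, the node $u$ over the ends of all paths of length $\ell-r$ from $w$, and $\pi''$ over all paths of length $r$ from $u$. The operator $\mathcal T$ does not depend on $Y$. Iteration gives $\|M_Y^{n\ell}1\|_2^2\le\|\mathcal T^n1\|_1+o(1)$.

Now evaluate $\mathcal T$ on the Poisson tree, with $m(v)$ a function of the subtree of $v$. Apply Minkowski's inequality conditionally on the first generations, use (F4), and bound the $d$th power of the maximum by the sum of $d$th powers. This gives
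\[
\|\mathcal Tm\|_{L^d}\le C_d\big[q^{2\ell}+(\ell+1)^4(k^{1/d}\lambda)^\ell\big]\|m\|_{L^d}.
\]
Choose $d$ with $k^{1/d}\lambda<1$, and then $\ell$ so that the factor is at most $1/4$. By (F2), $\|\mathcal T^n1\|_1\le4^{-n}+o(1)$. Values of $K$ that are not multiples of $\ell$ cost a factor of at most $\kappa^\ell$. \eop

\begin{lemma}\label{deloc}
If $0\le y\le1$ and $y\le Py+e$, where $e\ge0$ and $\|e\|_1\to0$ as $N\to\infty$, then $\|y\|_2\le C\|y\|_1+o(1)$.
\end{lemma}

\pf We may assume $e\le1$. Fix any admissible $Q$. The set $Y=\{y>\|y\|_1/\eta\}$ has density at most $\eta$, and $y\le M_Yy+\|y\|_1/\eta+e$. Iterating,
\[
y\le\frac{\|y\|_1}{\eta}\sum_{i<K}M_Y^i1+M_Y^K1+\sum_{i<K}P^ie .
\]
The last term is $o(1)$ in $L^2$ by (F2). Apply Lemma~\ref{paths} and let $K\to\infty$. \eop

\section{The Bursting Phase}

Call an event \emph{negligible} if, for some $c>0$, its probability is at most $e^{-cN}$ whenever $\tau\ge1/c$, $p\tau\le c$ and $N\ge1/c$, uniformly over the initial states considered. It is essential that $c$ does not depend on $\tau$ or $p$. For example, for fixed $\alpha>0$, it is a negligible event that the nodes stimulated spontaneously within $2\tau$ steps have density above $\alpha$.

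Given small $\delta$ and $\zeta$, call the state at time $t$ \emph{calm} if
\[
\Phi_t:=\sum_{i=0}^{\tau-1}e^{-i/\tau}\rho(t-i)\le\delta,\qquad\rho(t)\le\zeta .
\]
Both quantities are functions of the state, and a calm state has $|D_t|\le3\delta$. Starting from a calm state at time $0$, let $F_t=A_0\cup\dots\cup A_t$. The \emph{ignition time} $\sigma$ is the first $t$ with $|F_t|>\delta/5$.

\subsection{Ignition}

We first show that activity is all-or-nothing.

\begin{lemma}\label{all}
For every $\eps>0$ and each small $\delta$ there is $\zeta<\delta^2$ such that the following event is negligible from a calm state: at some $t\le\tau$ we have $\rho(t)\le\zeta$, $|F_t|>\delta/5$ and $\big||F_t|-\theta\big|>\eps$.
\end{lemma}

\pf Otherwise there is a sequence with $\zeta\to0$, $\tau\to\infty$, $p\tau\to0$ and $N\to\infty$ along which the event has probability $e^{-o(N)}$. Remove the outcomes on which Lemma~\ref{closed} fails for $x=4\delta$ or $x=\delta^{1.1}$, or on which the spontaneously stimulated nodes have density above $\delta^2$. The remaining event $\mathcal B$ still has probability $e^{-o(N)}$. On $\mathcal B$, let $F=F_t$ for the first such $t$.

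The set $F$ is reached by open paths from $A_0$ and the spontaneous firings. A node outside $F$ that receives an open edge from $F$ lies in $D_0$ or is an out-neighbor of $A_t$, and the latter nodes have density $o(1)$. So $F$ is $4\delta$-closed, and Lemma~\ref{closed} gives $|F|\le\delta^{0.9}$. Since $|F|>\delta/5$, the same lemma shows that $F$ is not $\delta^{1.1}$-closed. Therefore
\begin{equation}\label{many}
\text{at least $\delta^{1.1}N/2$ edges lead from $F$ to $D_0$.}
\end{equation}

Put $y(v)=\mathbb P(v\in F\mid\mathcal B)$ and $S=\{y>Py\}$. If $\omega_{v,j}$ denotes the coin of the edge $u_j(v)\to v$, then
\[
N\|(y-Py)_+\|_1\le\mathbb E\Big[\#\text{seeds}+\sum_{v\in S}\sum_j(\omega_{v,j}-P_j)\mathbf 1_F(u_j(v))\,\Big|\,\mathcal B\Big].
\]
The double sum is a value of the martingale obtained by revealing the coins as their sources fire. This martingale has at most $kN$ increments, each bounded by one. By Azuma's inequality, its maximum exceeds $\alpha N$ with probability at most $e^{-\alpha^2N/2k}$, which is $o(\mathbb P(\mathcal B))$ for every $\alpha>0$. A Chernoff bound does the same for the seeds. Hence $\|(y-Py)_+\|_1\to0$, and Lemma~\ref{deloc} gives $\|y\|_2\le C\delta^{0.9}+o(1)$.

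Let $g(u)$ count the edges from $u$ to $D_0$. It is bounded by the out-degree and supported on a set of density at most $3k\delta$. H\"older's inequality gives $\|g\|_2\le C\delta^{3/8}$. The conditional mean of the number of edges in (\ref{many}) is thus at most $(C\delta^{1.275}+o(1))N$. This is a contradiction for small $\delta$. \eop

\begin{lemma}\label{ignite}
There is $C_1$ such that, for small $\delta$, fixed $p\le1/2$ and fixed $\tau\ge C_1\log(1/p)$, we have $\sigma\le C_1\log(1/p)$ with probability $1-o(1)$, uniformly over calm states.
\end{lemma}

\pf Choose $\ell$ with $(\kappa-1)\kappa^{\ell-1}\ge4$. Let $Z_0$ consist of $D_0$ and the nodes that are not tree-like to depth $\ell$, and start with $Z=Z_0$. Suppose that some $v\notin Z$ is the end of two distinct paths of length at most $\ell$, each meeting $Z$ only at its start. Then add both paths to $Z$, and repeat.

Each addition brings at most $2\ell$ new nodes, and one more new edge than new nodes. By (F3) with $\alpha=1/(4\ell)$, there are at most $3\#Z_0$ additions. So the final set has $|Z|\le1/2$ for small $\delta$. Each $v\notin Z$ now has at most one such path from $Z$. Hence the paths of length $\ell$ into $v$ that avoid $Z$ have total weight at least $\kappa^\ell-\kappa^{\ell-1}\ge4$.

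For $1\le t\le\tau$, the set $F_t$ contains every node reached from a spontaneous stimulus at time 1 by an open path of length $t-1$ that avoids $Z$. Consider a tree-like node outside $Z$. If its depth-$\ell$ ancestors outside $Z$ are each reached with probability at least $x\le k^{-2\ell}$, it is reached $\ell$ steps later with probability at least $4x-k^{2\ell}x^2\ge2x$. Starting from $x=\min(p,k^{-2\ell})$, we get $\mathbb E|F_t|\ge k^{-2\ell}/2-o(1)>\delta$ at some $t\le C_1\log(1/p)$. Concentration (F2) completes the proof. \eop

\subsection{The Silent Interval}

\begin{lemma}\label{silent}
There are $\eps_0>0$, $C$ and $\gamma<1$ with the following property. Let $R\le\tau$ and $p\tau\le\eps_0$. Start from a state with $|D_0|\le\eps_0$, for which the expected density firing in $[0,R)$ is at least $\theta-\eps_0$.

(a) For fixed $R$ and $\alpha>0$ there is $K$ such that the event $\sum_{t=R+K}^\tau\rho(t)>\alpha$ is negligible.

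(b) Let $R\le t\le\tau$ and $K\ge0$. Consider the probability that $v$ fires at time $t$ and its causal chain reaches no spontaneous firing in fewer than $K$ steps. As a function of $v$, it has $L^2$ norm at most $C(p\gamma^K+\gamma^{t-R})+o(1)$.
\end{lemma}

\pf Choose $\theta'<\theta$ with $f'(\theta')<1$, and take $\eta$ and $\gamma$ from Lemma~\ref{paths} with $Q_j=P_jf_j(\theta')$. Let $a(u)$ be the probability that $u$ fires in $[0,R)$. Such a firing requires an open path of length $r$ into $u$, or else a spontaneous firing or a node of $A_0$ within $r$ steps upstream. For tree-like $u$ the first event has probability $f^{\circ r}(1)$, which tends to $\theta$ as $r\to\infty$.

Given $\eps$, we can thus choose $r$ and then $\eps_0\le\eps$ so that $a\le\theta+\eps$ outside a set of density $\eps$. The lower bound on the mean of $a$ then gives $|\{a<\theta'\}|\le3\eps/(\theta-\theta')$. Let $Y$ consist of $D_0$ and the nodes that have an input with $a<\theta'$. For small $\eps$ we have $|Y|\le\eta$.

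Let $B$ be the set that fires in $[0,R]$. Its nodes cannot fire in $(R,\tau]$. Consider a path $v_0\to\dots\to v_i$ whose end is tree-like to depth $i+R+1$. If a node of the path lies outside both $Y$ and $B$, none of its inputs off the path has stimulated it by time $R$. When the path enters that node by an edge of type $j$, this has probability at most $f_j(\theta')$. These events are independent for different nodes of the path, and independent of the coins consulted by firings from time $R$ on. Hence the expected number of paths of length $i$ into a tree-like node $v$ that are open for those later coins, with $v_1,\dots,v_i\notin B$, is at most $M_Y^i1(v)$.

For (b), trace the causal chain back to a spontaneous firing or to time $R$. At tree-like nodes the probability is at most $p\sum_{K\le i<t-R}M_Y^i1+M_Y^{t-R}1$, and Lemma~\ref{paths} applies.

For (a), a node that fires in $[R+K,\tau]$ either lies within $K$ steps downstream of a spontaneous firing, or ends such a path of length $K$. The ends of these paths have expected density at most $C\gamma^K+o(1)$, and their density is concentrated by (F2). Take $K$ with $C\gamma^K<\alpha/4$. \eop

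\subsection{The Stationary State}

We now prove Theorem~\ref{main}. It suffices to obtain its bounds with $2\eps$ in place of $\eps$. Take $\eps\le\eps_0/3$, then $\delta\ll\eps$, then $\zeta$ from Lemma~\ref{all}, and put $R=\lceil1/\zeta\rceil+1$. Any $R$ consecutive times in $[0,\tau]$ include one with $\rho\le\zeta$. Starting from a calm state, we define a \emph{stage}.

Suppose first that some $t\in[\tau/4,\sigma)$ has $\rho(t)\le\zeta$. The stage ends at the first such time, which is at most $\tau/2$. There $\Phi_t\le e^{-1/4}\delta+\delta/5\le\delta$, so the state is calm.

Otherwise $\sigma\le\tau/2$, and the stage contains a burst. The following statements hold outside a negligible event.

\emph{The burst.} By Lemma~\ref{all}, the density firing in $[\sigma,\sigma+R)$ is at least $\theta-2\eps$. By Markov's inequality, its conditional mean given the state at $\sigma$ is at least $\theta-3\eps$. Also $|D_\sigma|\le C\sqrt\delta\le\eps_0$, by (F2). So Lemma~\ref{silent} applies from time $\sigma$.

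\emph{The silent interval.} Lemma~\ref{silent}(a) with $\alpha=\delta/2$ gives $W=R+K$ such that the density firing in $[\sigma+W,\sigma+\tau]$ is at most $\delta/2$. Lemma~\ref{all}, applied at a time shortly after $\sigma+W$, shows that the density firing in $[\sigma,\sigma+W)$ is at most $\theta+\eps$.

\emph{The recovery.} A second use of Lemma~\ref{silent}(a) makes $\rho(\sigma+\tau)$ smaller than any prescribed constant. By (F2), $\rho(t+1)$ is at most $C\sqrt{\rho(t)}$ plus the spontaneous density. We can therefore ensure that the density firing in the next $W$ steps is at most $\zeta$. The stage ends at $\sigma+\tau+W$, in a calm state.

Thus every stage lasts at most $2\tau$ steps, ends at a stopping time, and fails with probability at most $e^{-c_1N}$. The constant $c_1$ does not depend on $\tau$ or $p$.

We compare this with the cost of resetting the network, in the spirit of Freidlin and Wentzell \cite{FW}. From \emph{any} state, each node fires at most once in $[0,\tau]$. So there is a first time in that interval at which at most $kN/(\tau+1)$ edges leave the firing set. If these edges fail to transmit and no further spontaneous stimulus arrives, all nodes are rested at time $2\tau+1$. This has probability at least
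\[
(1-\max_jP_j)^{kN/(\tau+1)}(1-p)^{(2\tau+1)N}\ge e^{-c_1N/2}
\]
when $\tau$ is large and $p\tau$ is small. By Doeblin's argument, the law at time $T_N=(2\tau+1)\lceil Ne^{c_1N/2}\rceil$ is within $e^{-N}$ of the stationary law in total variation.

Start from the all-rested state, which is calm. The probability that some stage fails before time $2T_N$ is at most $2T_Ne^{-c_1N}\to0$. Take $C_*\ge8C_1$. By Lemma~\ref{ignite}, with probability $1-o(1)$ every stage that begins within a fixed distance of $T_N$ ignites within $C_1\log(1/p)<\tau/4$ steps. The ignition times are the required $\sigma_i$.

Finally, with probability $1-o(1)$ a window of $4\tau$ steps contains a whole burst, so the sum of $\rho(t)^2$ over it is at least $(\theta-2\eps)^2/W$. Since $\mathbb E\rho\le1/\tau$,
\[
\frac{\chi_N}{N}\ge\frac{(\theta-2\eps)^2}{4W\tau}-\frac1{\tau^2}-o(1),
\]
which is at least $c/\tau$ for small $p$ and large $N$. \eop

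\section{The Quasiperiodic Phase}

We turn to Theorem~\ref{circle}. The timing of each burst is set by how the spontaneous activity is amplified as the previous burst recovers.

\subsection{The Circle Map}

As $t\to-\infty$, the coefficient matrix of (\ref{rec}) tends to a triangular matrix with diagonal entries $\lambda$ and $f'(\theta)$, both less than one. So the bounded solution exists and is unique. It is the limit as $K\to\infty$, uniformly in $b\in[0,1]$, of the solutions that vanish at $t=-K-1$.

As $t\to+\infty$, both column sums equal $\kappa-O(\theta-\psi_t)$, and $\theta-\psi_t$ decays geometrically. Hence the limit $\Gamma(b)$ exists, and it is continuous, positive and 1-periodic.

All coefficients are positive and nondecreasing in $\psi_t$, and the source $\psi_{t+1}$ decreases strictly with $b$. Therefore $\kappa^{-b}\Gamma(b)$ is strictly decreasing. This proves the stated properties of $\Lambda$.

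Modulo one, $\Lambda$ depends only on the fractional part of $\log_\kappa(1/p)$. Its rotation number depends continuously on $p$ \cite{KH}, and increases by one when $p$ is divided by $\kappa$. So it takes every value modulo one. Along $p=p_1\kappa^{-m}$ with $m\to\infty$, Theorem~\ref{circle} makes any finite stretch of the phases $b_i$ approach an orbit of one fixed circle homeomorphism. For suitable $p_1$, that homeomorphism is semiconjugate to an irrational rotation.

\subsection{The Shape of a Burst}

Run the construction above with very small $\eps$ and $\delta$. We write $\xi$ for any error that can be made arbitrarily small by choosing these first, then $p$ and $p\tau\log(1/p)$ small, and finally $N$ large. We extend the horizon by two cycles on each side. The statements below hold with probability $1-o(1)$.

Consider one ignition time $\sigma=\sigma_i$. By Lemma~\ref{silent}(a) and the growth bound used in the recovery step, $\sigma_i-\sigma_{i-1}-\tau\to\infty$ as $p\to0$. By the same lemma, the nodes that recover during $[\sigma,\sigma+W]$ have vanishing density as $p\to0$. So do the nodes stimulated spontaneously then. By (F2), both can be ignored during these $W$ steps. The burst is then percolation from $A_\sigma$ avoiding $D_\sigma\setminus A_\sigma$, and Lemma~\ref{homog} applies.

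Condition on the state at $\sigma$. Let $T(v)$ be the time at which $v$ fires in $[\sigma,\sigma+\tau]$, with $T(v)=\infty$ if it does not. The sequence $\bar q_t$ of Lemma~\ref{homog} increases from near $0$ to near $\theta$, and follows $f$ up to an error $\xi$ per step. Choose $b=b_i$ so that $\psi_{\sigma+t}=\bar q_t$ at the first $t$ with $\bar q_t\ge\theta/2$. The two sequences are close for any fixed number of steps on either side, since $f$ and $f^{-1}$ are Lipschitz. Beyond that range they are close by monotonicity. Little activity follows $\sigma+W$, so
\begin{equation}\label{shape}
\sup_{t\le\sigma+\tau}\big\|\mathbb P(T(\cdot)\le t)-\psi_t\big\|_1\le\xi .
\end{equation}
Concentration (F2) and the bound on the activity between bursts give the first assertion of Theorem~\ref{circle}.

\subsection{The Time of the Next Burst}

Shift time by an integer so that $b\in[0,1)$. By (\ref{shape}), $\sigma\to-\infty$ as $\xi\to0$. Also by (\ref{shape}), there is a constant $K_1$, independent of $\delta$, such that Lemma~\ref{silent} applies from time $-K_1$ with $R=2K_1$. Enlarge $C_*$ so that $\gamma^\tau\le p^2$.

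Let $y_t(v)$ be the probability that $v$ fires at time $t$. Lemma~\ref{silent}(b) bounds $\|y_t\|_2$ by $C(p+\gamma^t)$ for $K_1\le t\le\tau-K_1$. At later times we use $y_{t+1}\le Py_t+p$. The inequalities of Jensen and H\"older, with (F4), give $\|P^rg\|_{3/2}\le C\kappa^r\|g\|_2$. Therefore, for $t\ge0$,
\begin{equation}\label{block}
\|y_{\tau+t}\|_{3/2}\le Cp\kappa^t,\qquad
\big\|\mathbb P(\,\cdot\text{ is not rested at }\tau+t)\big\|_{3/2}\le C(\gamma^t+p\tau+p\kappa^t).
\end{equation}

Choose a large $K$, then $K'\gg K$ and a small $x$, all before $\delta$. Let $t_1$ be the largest integer with $p\kappa^{t_1}\le x$. We estimate $\|y_{\tau+1+t}\|_1$ for $K'\le t\le t_1$.

A \emph{trial} consists of a starting time $t_0\ge-K$ and a path $v_0\to\dots\to v_r$ with $t_0+r=t$. It is \emph{clear} if each $v_m$ is rested at time $\tau+t_0+m$. It \emph{succeeds} if, in addition, $v_0$ is stimulated spontaneously at time $\tau+1+t_0$ and the successive edges transmit. When $v_r$ is tree-like to the full depth involved, the state of $v_m$ at time $\tau+t_0+m$ does not depend on these coins. The probability of success is then exactly $pP_\pi\,\mathbb P(\text{clear})$.

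Up to two errors, $y_{\tau+1+t}(v)$ is the expected number of successful trials that end at $v$.

\emph{Earlier sources.} The causal chain may go back beyond time $\tau+1-K$. Apply Lemma~\ref{silent}(b) at time $\tau-K_1$ and propagate with $P$. This contributes at most $Cp\gamma^K\kappa^t$ in $L^1$.

\emph{Double counting.} Two successful trials have different spontaneous sources. Summing over the distance $d$ from $v$ at which they merge bounds their expected number by $C\sum_d\kappa^d(p\kappa^{t+K-d})^2\le Cx\kappa^{2K}p\kappa^t$.

We next discard the late part of each trial. Trials with $t_0>K'$ contribute at most $Cp\kappa^{t-K'}$. For the others, choose $v_r$ uniformly and the path with probability $P_\pi/\kappa^r$. The node $d$ steps upstream then has density $\varphi_d$. By (\ref{block}) and (F4), the probability that a node with $t_0+m>K'$ is not rested when required is at most $C(\gamma^{K'}+p\tau\log(1/p)+x)$. Dropping these requirements changes the total by at most $C\kappa^Kp\kappa^t$ times that amount.

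Only the times $t_0+m\in[-K,K']$ remain. Averaged over $v$, the following two rules fail with probability $\xi$:
\begin{gather*}
v\text{ is rested at }\tau+t'\iff T(v)\le t'\text{ or }T(v)=\infty\qquad(-K\le t'\le K'),\\
T(v)=1+\min\{T(u_j(v)):\text{the edge is open}\}.
\end{gather*}
Here open refers to the percolation sample of $[\sigma,\sigma+\tau]$. The first rule fails only through a firing in $(\sigma+\tau,\tau+K']$. The second fails only if $v\in D_\sigma$, if $v$ is stimulated spontaneously, or if an input fires at $\sigma+\tau$.

On a tree-like neighborhood, $T(v_0)$, the times $T$ of the inputs off the path, and the edge coins are independent. By (\ref{shape}), we may replace their distribution functions by $\psi$, and their probabilities of being finite by $\theta$. The exceptional nodes have density $\xi$, and by (F4) their weight under $\varphi_{t-K'}$ is also $\xi$.

Let $\alpha_{t'}$ be the sum of $P_\pi\mathbb P(\text{clear},\,T(\text{end})\le t')$ over the trials that arrive at a given node at $t'$. Define $\beta_{t'}$ in the same way with $T(\text{end})=\infty$. A new trial adds $\psi_{t'+1}$ to $\alpha_{t'+1}$ and $1-\theta$ to $\beta_{t'+1}$. Extending a trial by an edge of type $j$ multiplies its weight by $P_j$, and there are two cases.

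If the old end has $T\le t'$, the new end has $T\le t'+1$ with probability $1-(1-P_j)f_j(\psi_{t'})$, and has $T=\infty$ with probability $(1-P_j)f_j(\theta)$.

If the old end has $T=\infty$, these probabilities are $1-f_j(\psi_{t'})$ and $f_j(\theta)$.

This is the recursion (\ref{rec}), started from zero at time $-K-1$. The remaining $t-K'$ steps multiply the total by $\kappa^{t-K'}$. Collecting the errors,
\[
\|y_{\tau+1+t}\|_1=(1+\xi')\,p\,\Gamma(b)\,\kappa^{t-b}\qquad(K'\le t\le t_1),
\]
where $|\xi'|$ is arbitrarily small when $K$, $K'$, $x$ and $\xi$ are chosen in that order.

Sum over $t\le t_1$. Times before $K'$ contribute $O(p\kappa^{K'})$. By concentration, the density that fires from time $\tau+1-K$ to time $\tau+1+t_1$ is
\[
(1+\xi')\,\frac{\kappa}{\kappa-1}\,p\,\Gamma(b)\,\kappa^{t_1-b},
\]
which is of order $x$. By the shape already established for the next burst, the same density equals $\Psi(\kappa^{\tau+1+t_1-b_{i+1}})$ up to an error $\xi\ll x$. Since $\Psi(z)=z+O(z^2)$, taking logarithms gives $b_{i+1}=\Lambda(b_i)+O(|\xi'|+x+\xi/x)$. \eop

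\section{Non-Equilibrium Phase Diagram}\label{diagram}

We first prove Theorem~\ref{sub}. Run two copies with the same coins. Let $e_t$ be the largest probability that they disagree on whether $v$ fires at time $t$, over all pairs of initial states and all $v$ that are tree-like to depth $t$.

A disagreement at time $t+1>\tau$ arises in one of two ways. The copies may disagree on whether $v$ is stimulated, which has probability at most $\kappa e_t$. Otherwise $v$ is stimulated in both, and they disagreed on a firing of $v$ in $(t-\tau,t]$.

Stimulation requires a path of successful coins leading back to a spontaneous stimulus or to time 0. This has probability at most $p/(1-\kappa)+\kappa^{t+1}$. At depth $d$ it involves only coins received at time $t+1-d$, so it is independent of the earlier disagreements at $v$. Thus
\[
e_{t+1}\le\kappa e_t+\Big(\frac{p}{1-\kappa}+\kappa^{t+1}\Big)\sum_{t-\tau<t'\le t}e_{t'} .
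\]
If $p\tau<(1-\kappa)^2$, it follows that $e_t\to0$. Start one copy from the stationary law and the other from rest. For fixed $t$, the density in the second copy is concentrated by (F2). Hence $\limsup_N\chi_N/N\le Ce_t$ for every $t$. \eop

Now fix $k\ge2$ and the bias $B$, and let $\kappa$ vary. For every small $\eps>0$ we have $\lambda<1$ at $\kappa=1+\eps$. Theorems~\ref{main} and \ref{sub} then provide $p_0$, $C_*$ and $h$ such that, whenever $p\le p_0$ and $C_*\log(1/p)\le\tau\le h/p$,
\[
\lim_N\frac{\chi_N}{N}=0\quad\text{for all }\kappa\le1-\eps,\qquad
\liminf_N\frac{\chi_N}{N}>0\quad\text{at }\kappa=1+\eps .
\]
A phase transition therefore lies in $[1-\eps,1+\eps]$, at fixed $p>0$ and fixed $\tau$.

Much of this phase is invisible to the criterion of Ref.~\cite{WMBO}, namely that all fixed points of the mean-field map be unstable. That map is
\[
x(t+1)=\Big[1-\sum_{i<\tau}x(t-i)\Big]g(x(t)),\qquad g=p+(1-p)f .
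\]
At its fixed point $x<1/\tau$, write $g=g(x)\le p+\kappa/\tau$ and $a=xg'(x)/g$. Concavity gives $0\le a\le1-p/g$. The eigenvalues solve $\mu-a+g\sum_{i<\tau}\mu^{-i}=0$, and $\mu=1$ is not among them.

For a root $\mu=e^{i\omega}$, the number $E=(\mu-a)(1-\mu^{-1})$ satisfies $|E+g|=g$. Hence
\[
2(1-a)^2(1-\cos\omega)\le|E|^2=2g(1+a)(1-\cos\omega),
\]
which forces $(1-a)^2\le2g$. If $p^2>2(p+\kappa/\tau)^3$, no root can cross the unit circle as $g$ is lowered to zero with $a$ fixed, so the fixed point is stable. This covers $Cp^{-2/3}\le\tau\le h/p$, where the network bursts by Theorem~\ref{main}.

\section{Conclusions and Outlook}

For $\lambda<1<\kappa$, weak drive and a suitably long refractory period, the stationary state of the CBM on a sparse quenched network is a train of bursts. The phase begins arbitrarily close to $\kappa=1$, so drive does not in general leave only a crossover there. The quasi-criticality hypothesis needs a restriction on the refractory period. When $p\tau\log(1/p)$ is small, the bursts have size close to $\theta$ and are separated by $\tau+\log_\kappa(1/p)+O(1)$ steps. This logarithmic dependence could be tested by varying background stimulation.

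Several questions remain. We have located the transition but have not determined its order, and below it we have shown only that $\chi_N=o(N)$. The circle map is asymptotic, so exact quasiperiodicity at a fixed positive drive is not proved. We do not know how the phase ends as $p\tau$ grows. Finally, the condition $\lambda<1$ is what prevents small sets from sustaining their own activity in our argument. Removing it seems to require following the refractory set through several cycles.

\end{document}
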